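# Between $\sqrt{N/m}$ and $N/m$: The Optimal Rate of Non-Convex Federated Learning under Time-Varying Client Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), only $m$ of the $N$ clients take part in each round. The FedVRA algorithm of Wang et al. tolerates sampling probabilities that change over time, and its reported convergence rate is proportional to $n=N/m$. We determine how far this factor can be reduced when the probabilities are unknown, time-varying, and within a factor $1\pm\rho$ of $m/N$. For smooth non-convex costs, the optimal factor is, up to logarithms,

$$\max\big\{n^{1/2},\ (nq)^{2/3},\ (nq^2)^{3/4},\ (nq^3)^{4/5},\dots\big\},\qquad q=\frac{\rho}{1+\sqrt{1-\rho^2}}.$$

Relative errors up to $n^{-1/4}$ therefore cost at most logarithmic factors. For every fixed $\rho<1$, the maximum has order $n\exp(-2\sqrt{\ln n\,\ln(1/q)})$. Thus $N/m$ can be improved by more than any power of $\log n$, but by no power of $n$. The lower bound holds for all randomized first-order algorithms, and the number of local updates enters it only through a logarithm. The matching algorithm removes sampling bias by counting repeated appearances of the same client.

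## I. Introduction

We consider a server and $N$ clients that seek a stationary point of

$$f(x)\triangleq\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

where the smooth, possibly non-convex cost $f_i$ is accessible only through client $i$. In round $r$, a set $\mathcal A^r$ of $m$ clients is active. Round complexities for this problem typically have the form $L\Delta/\epsilon^2$ times a *participation factor*. Here $L$ is the smoothness constant, $\Delta$ the initial gap, and $\epsilon$ the target gradient norm. We write $n=N/m$.

Under uniform sampling, variance reduction makes the factor much smaller than $n$. SCAFFOLD [2] attains $n^{2/3}$. For $m=1$, SPIDER [3] and PAGE [4] attain $\sqrt n$, which Peng, Tang and Jia [5] proved optimal for individually smooth costs. These methods rely on known sampling probabilities.

Other methods allow irregular participation. MIFA [6] reuses old updates, FedAU [7] learns unknown but fixed probabilities, and FedSWE [8] permits unknown probabilities that vary in time. Wang et al. [1] analyze their primal-dual method FedVRA using only the marginals $p_i^r=\Pr(i\in\mathcal A^r)$, which may differ across clients and rounds. They report the factor $n$ and note that SCAFFOLD's is smaller.

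This raises the question of how much of the gap between $\sqrt n$ and $n$ is forced by time variation. Fixed probabilities can be learned once. Varying probabilities may change before most clients have appeared at all.

**Table I.** Participation factors. The last five rows concern unknown $p_i^r\in[(1-\rho)/n,(1+\rho)/n]$.

| Result | Sampling | Factor |
|---|---|---|
| SCAFFOLD [2] | uniformly random subsets | $O(n^{2/3})$ |
| [3], [4], [5] | $m=1$, chosen by the algorithm | $\Theta(n^{1/2})$ |
| FedVRA, as reported in [1] | arbitrary, time-varying | $O(n)$ |
| This paper | $\rho\le n^{-1/4}$ | $\tilde\Theta(n^{1/2})$ |
| | $\rho=n^{-1/10}$ | $\tilde\Theta(n^{3/5})$ |
| | $\rho=n^{-1/18}$ | $\tilde\Theta(n^{2/3})$ |
| | fixed $\rho\in(0,1)$ | $\tilde\Theta\big(ne^{-2\sqrt{\ln n\ln(1/q)}}\big)$ |
| | $\rho=1-1/\ln^2n$ | $\tilde\Theta(n)$ |

### A. Contributions

For $0<\rho<1$, put $q=\rho/(1+\sqrt{1-\rho^2})\in[\rho/2,\rho]$. For integers $J\ge1$, define

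$$\psi_J\triangleq(nq^{J-1})^{\frac J{J+1}}=\sqrt n\,(nq^{2J})^{\frac12-\frac1{J+1}},\qquad \Psi(n,\rho)\triangleq\max_{J\ge1}\psi_J.\tag{2}$$

We show that $\Psi(n,\rho)$ is the optimal participation factor up to logarithms. Theorem 1 attains it with two gradient evaluations and one uploaded vector per active client. Theorem 2 proves the matching lower bound, with no span restriction and no limit on memory or communication. Theorem 3 treats clients that participate independently of one another.

The closest earlier results are the $\sqrt n$ lower bound of [5] and the work of Eden et al. [9] on estimating a single sum from biased samples. Section IV explains what we take from each.

### B. Notations and assumptions

We write $K=L\Delta/\epsilon^2$ and assume $K\ge1$ and $n\ge2$. A tilde hides powers of $\log(NQK)$, with $Q$ defined below. The first two assumptions are those of [1], with equal weights and a common smoothness constant.

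**Assumption 1.** Every $f_i$ has an $L$-Lipschitz gradient and satisfies $f_i\ge\underline f$, where $f(0)-\underline f\le\Delta$.

**Assumption 2.** The mini-batch gradient $g_i(x)$, computed from $S$ samples, has mean $\nabla f_i(x)$ and variance at most $\sigma^2/S$.

**Assumption 3.** The sets $\mathcal A^r$ have size $m$ and are independent of the mini-batches and of the algorithm's random seed. There are non-random numbers $p_i^r$ such that

$$\Pr(i\in\mathcal A^r\mid\mathcal A^0,\dots,\mathcal A^{r-1})=p_i^r,\qquad |np_i^r-1|\le\rho.$$

As in [1], clients may be correlated arbitrarily within a round.

An *algorithm* knows $N,m,\rho,L,\Delta,\epsilon$, but not the sampling law. In round $r$ it sees $\mathcal A^r$ and makes up to $Q$ queries to each active client. When $\sigma=0$, a query at $x$ returns $(f_i(x),\nabla f_i(x))$. The queries and the output $\hat x$ are arbitrary measurable functions of the seed and all earlier observations. This includes FedVRA with any heterogeneous numbers $Q_i^r\le Q$ of local updates.

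Let $R^\star$ be the least number of rounds in which some algorithm guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$, in every dimension, under Assumptions 1 and 3 with $\sigma=0$.

The Chebyshev polynomial $T_J$ satisfies $T_J(\cosh a)=\cosh(Ja)$. Since $1/\rho=\cosh\ln(1/q)$,

$$T_J(1/\rho)\ge\max\{\rho^{-J},\,q^{-J}/2\}.\tag{3}$$

We use two classical facts about a polynomial $g$ of degree at most $J$ with $|g|\le1$ on $[-1,1]$. Markov's inequality gives $|g'|\le J^2$ on $[-1,1]$. Chebyshev's growth bound gives $|g(t)|\le T_J(t)$ for $t\ge1$.

## II. Proposed Algorithm

### A. Algorithmic development

Suppose that client $i$ holds a vector $y_i$, and the server wants the average after a window of $\ell\ll n$ rounds. Weighting each client by its normalized number of appearances leaves a relative bias of up to $\rho$.

Repeated appearances allow a correction. Split the window in half, and let $W_1,W_2$ be a client's normalized counts in the two halves, with means $1+\xi_1$ and $1+\xi_2$. The weight $W_1+W_2-W_1W_2$ vanishes for an absent client and has mean $1-\xi_1\xi_2$. The bias is now at most $\rho^2$. Higher degrees reduce the bias further, at the price of more variance.

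For an accuracy $\tau\in(0,1)$, let $c_i$ count the appearances of client $i$ in a fresh window of $\ell=\ell(\tau)$ rounds, and set

$$\mathrm{Agg}_\tau(y_i)\triangleq\frac1N\sum_{i=1}^N w(c_i)\,y_i.$$

The window and weights are chosen as follows.

- **If $n\tau^2<14$:** take $\ell=\lceil2n\ln(1/\tau)/(1-\rho)\rceil$ and $w(c)=\mathbf 1\{c\ge1\}$.
- **If $n\tau^2\ge14$:** let $J$ be the least integer with $q^J\le\tau/6$, and take
$$\kappa=(n\tau^2/14)^{1/J},\qquad \ell=\big\lceil J^4\max\{1,2n/\kappa\}\big\rceil.$$
Let $P$ be the multilinear polynomial on $\mathbb R^\ell$ that equals $T_J(\frac1\ell\sum_r z_r)$ on $\{\pm1\}^\ell$. It is symmetric and has degree at most $J$. With $P_0=P(1/\rho,\dots,1/\rho)$, take
$$w(c)=1-\frac1{P_0}P\Big(\underbrace{\tfrac{1-n}\rho,\dots,\tfrac{1-n}\rho}_{c},\tfrac1\rho,\dots,\tfrac1\rho\Big).$$

In both cases $w(0)=0$, so absent clients are not needed. On a client's $c$-th appearance, the server adds its vector with weight $(w(c)-w(c-1))/N$. The following lemma is proved in Appendix A.

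**Lemma 1.** *Under Assumption 3, let $y_1,\dots,y_N$ be determined before the window starts. Conditionally on the past,*

$$\mathbb E\Big\|\mathrm{Agg}_\tau(y_i)-\frac1N\sum_iy_i\Big\|^2\le\frac{\tau^2}N\sum_i\|y_i\|^2.$$

*If $n\tau^2\ge14$, then $\ell(\tau)=O(J^4\Psi(n,\rho)/\tau)$ and $J=O(\log n/\sqrt{1-\rho})$.*

We apply this estimator to gradient differences at all dyadic time scales. Let

$$H=\lceil\log_2n\rceil,\qquad \tau_j=\frac{2^{-j}H}{4(H+j)^2},\qquad \tau_*=(12K)^{-1/2},\qquad I=\lceil8K\rceil.$$

> **Algorithm 1**
> 1. Set $x_0=0$ and $v_0=\mathrm{Agg}_{\tau_*}(g_i(x_0))$.
> 2. For $t=1,\dots,I-1$:
>    - set $x_t=x_{t-1}-v_{t-1}/(2L)$;
>    - let $2^j$ be the largest power of two dividing $t$, and put $t'=t-2^j$;
>    - set $v_t=v_{t'}+\mathrm{Agg}_{\tau_j}\big(g_i(x_t)-g_i(x_{t'})\big)$.
> 3. Output $\hat x$ chosen uniformly from $x_0,\dots,x_{I-1}$.

A client uses the same mini-batch whenever it evaluates $g_i(x_t)$ for the same $t$.

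### B. Convergence analysis

The next theorem is proved in Appendix B.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2+12\sigma^2/S$. Its number of rounds is*

$$O\Big(\frac{K\,\Psi(n,\rho)\log^6n}{(1-\rho)^2}+\frac{n\log(2K)}{1-\rho}\Big).$$

No bound on data heterogeneity is needed beyond Assumption 1.

## III. A Matching Lower Bound

Our main result shows that the factor $\Psi$ is necessary. The proof is in Appendix C.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $k=\lceil C\ln(NQK)\rceil$, and suppose that $n=N/m$ is an integer with $K\ge n\ge k^6$. For every $\rho\in(0,1)$ and every algorithm that uses at most*

$$\frac{K\,\Psi(n,\rho)}{Ck^3}$$

*rounds, there are costs and a sampling scheme satisfying Assumptions 1–3, with $\sigma=0$ and independent rounds, such that*

$$\Pr\big(\|\nabla f(\hat x)\|\ge2\epsilon\big)\ge\tfrac12.$$

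The hard sampling probabilities are fixed before the run. They react neither to the iterates nor to past participation. The two theorems give the following corollary, proved in Appendix D.

**Corollary 1.** *Under the conditions of Theorem 2, if $Q\ge2$ and $\rho\le1-1/\ln^2n$, then $R^\star=\tilde\Theta(K\Psi(n,\rho))$. Moreover:*

*(a) $\Psi=\sqrt n$ if and only if $q\le n^{-1/4}$.*

*(b) If $\rho=n^{-\alpha}$ with fixed $\alpha\in(0,1/4]$, then $\Psi=\Theta_\alpha(n^{E(\alpha)})$. Here $E$ is the piecewise linear function with vertices $\big(\frac1{J(J+3)},\frac{J+1}{J+3}\big)$, $J=1,2,\dots$*

*(c) For all $n$ and $\rho$,*

$$1\le\frac{\Psi(n,\rho)}{n\exp\big(-2\sqrt{\ln n\,\ln(1/q)}\big)}\le q^{-3}.$$

*In particular, $\Psi=\Theta(n)$ at $\rho=1-1/\ln^2n$.*

**Remark 1.** For fixed $\rho$, with $N$, $Q\ge2$ and $K\ge n$ polynomial in $n$, we obtain

$$R^\star=\frac{L\Delta}{\epsilon^2}\cdot\frac Nm\cdot\exp\Big(-(2+o(1))\sqrt{\ln(N/m)\,\ln(1/q)}\Big).$$

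The logarithmic gap between the theorems does not affect the constant $2$. The statement is asymptotic, and we do not claim that Algorithm 1 is faster than FedVRA at practical values of $n$.

## IV. Connections to Existing Results

- **FedVRA and SCAFFOLD.** For every fixed $\rho>0$, however small, the exponent $1$ in FedVRA's factor cannot be lowered. For $\rho=n^{-\alpha}$, SCAFFOLD's exponent $2/3$ is attainable by some algorithm exactly when $\alpha\ge1/18$. Remark 1 of [1] recommends the aggregation stepsize $d_i^r=1/p_i^r$ to reduce bias. Our increments $w(c)-w(c-1)$ serve this purpose when $p_i^r$ is unavailable.

- **Sum estimation.** Cancelling sampling bias with repeated appearances is an idea of Eden et al. [9]. They estimate a scalar sum from i.i.d. draws of one nearly uniform distribution, with bias $\rho^J$, and prove sample lower bounds whose constants depend on $J$. We need changing probabilities, correlated sets, and bounds that remain matched when $J$ grows like $\sqrt{\log n}$. This requires the base $q$ in place of $\rho$. The tools for that step, moment matching and Chebyshev extrapolation, come from support-size estimation [10], [11].

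- **Non-convex lower bounds.** Gated chains are due to Carmon et al. [13], and confining noise to the current link follows Arjevani et al. [14]. Peng et al. [5] hide each link in weakly biased signs and balance the number of links against the time needed to detect one. This gives $\sqrt n$. We correlate the signs with the sampling probabilities, so that a much larger bias remains hidden.

- **Nested variance reduction.** The dyadic recursion is a form of the nesting of Zhou, Xu and Gu [12]. Here it lets each time scale use its own polynomial degree.

## V. Extension to Independently Participating Clients

Assumption 3 permits clients to appear in fixed groups, and the hard instance uses this. A common alternative [7], [8] makes the events $\{i\in\mathcal A^r\}$ independent over both $i$ and $r$. We keep $|np_i^r-1|\le\rho$, with $2\le n\le N$, and $m=N/n$ is now the nominal number of active clients. The following result is proved in Appendix E.

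**Theorem 3.** *Under independent participation, the accuracy of Theorem 1 is attained in*

$$O\Big(K\Big(1+\frac{\Psi(N,\rho)}m\Big)\frac{\log^6N}{(1-\rho)^2}+\frac{n\log(2K)}{1-\rho}\Big)$$

*rounds. Conversely, suppose that $K\ge N\ge k^6$ and $m\le\Psi(N,\rho)/(400k^2)$. Then the conclusion of Theorem 2 holds in this model for every algorithm that uses at most $K\Psi(N,\rho)/(Cmk^3)$ rounds.*

## VI. Conclusion

We have determined, up to logarithms, the round complexity of non-convex FL as a function of the uncertainty $\rho$ in time-varying sampling probabilities. The optimal participation factor rises from $\sqrt{N/m}$ to $N/m$ through infinitely many polynomial regimes. At any fixed uncertainty, the factor of FedVRA can be divided by $\exp(\Theta(\sqrt{\log(N/m)}))$ and no more. The exact logarithmic factors and the optimal dependence on gradient noise remain open.

## Appendix A: Proof of Lemma 1

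Let $G^2=\frac1N\sum_i\|y_i\|^2$. If $n\tau^2<14$, convexity bounds the squared error by $\frac1N\sum_i\mathbf 1\{c_i=0\}\|y_i\|^2$. The claim follows from $\Pr(c_i=0)\le e^{-(1-\rho)\ell/n}\le\tau^2$. Assume now that $n\tau^2\ge14$.

**Properties of $P$.** For $U\subseteq[\ell]$, the mixed derivative $\partial_UP$ is multilinear, so its absolute value on $[-1,1]^\ell$ is largest at a vertex. There it equals $2^{-|U|}$ times a finite difference of $T_J$ of order $|U|$ and step $2/\ell$, with nodes in $[-1,1]$. Repeated use of Markov's inequality gives

$$|\partial_UP|\le(J^2/\ell)^{|U|}\quad\text{on }[-1,1]^\ell.\tag{4}$$

For $t\in[-1,1]$, the value $P(t,\dots,t)$ is the expectation of $T_J$ at the average of $\ell$ independent signs with mean $t$. Taylor's formula gives $|P(t,\dots,t)-T_J(t)|\le J^4/(2\ell)\le1/2$. This difference is a polynomial in $t$ of degree at most $J$. Chebyshev's growth bound therefore yields

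$$P_0\ge T_J(1/\rho)/2.\tag{5}$$

**Error decomposition.** Number the rounds of the window $1,\dots,\ell$, and put

$$Z_i^r=\frac{1-n\mathbf 1\{i\in\mathcal A^r\}}\rho,\qquad \xi_i^r=\mathbb EZ_i^r\in[-1,1].$$

For each fixed $i$, these variables are independent over $r$, because their conditional laws are non-random. Their variances are at most $V\triangleq2n/\rho^2$.

The estimation error is $-\frac1{NP_0}\sum_iP(Z_i)y_i$. By multilinearity,

$$P(Z_i)=P(\xi_i)+\sum_r(Z_i^r-\xi_i^r)D_i^r,\qquad D_i^r=\sum_{U:\,\max U=r}\partial_UP(\xi_i)\prod_{r'\in U\setminus\{r\}}(Z_i^{r'}-\xi_i^{r'}).$$

Each $D_i^r$ is determined before round $r$. Hence $Y_r=\frac1N\sum_i(Z_i^r-\xi_i^r)D_i^ry_i$ are martingale differences. Bounding a conditional variance by a second moment, and then using Cauchy–Schwarz over the $m$ active clients,

$$\mathbb E\|Y_r\|^2\le\frac{n^2}{\rho^2N^2}\mathbb E\Big\|\sum_{i\in\mathcal A^r}D_i^ry_i\Big\|^2\le\frac V{nN}\sum_i\mathbb E(D_i^r)^2\|y_i\|^2.\tag{6}$$

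The terms of $D_i^r$ are orthogonal and vanish when $|U|>J$. Thus (4) gives

$$\sum_r\mathbb E\|Y_r\|^2\le\frac{G^2}n\sum_{u=1}^J\binom\ell u\Big(\frac{J^4V}{\ell^2}\Big)^u\le\frac{G^2}{n\rho^{2J}}\sum_{u=1}^J\frac{\kappa^u}{u!}.$$

We have $|P(\xi_i)|\le1$ and $\kappa\ge1$. By (3) and (5), the mean squared error is at most

$$G^2\Big(16q^{2J}+\frac{4(e-1)\kappa^J}n\Big)\le G^2\Big(\frac{16}{36}+\frac7{14}\Big)\tau^2\le G^2\tau^2.$$

**Window length.** Note that $n\tau/\kappa\le14\sqrt n\,(n\tau^2)^{1/2-1/J}$. For $J\le2$, this is at most $14\sqrt n=14\psi_1$. For $J\ge3$, minimality gives $\tau<6q^{J-1}$, so it is at most $84\psi_{J-1}$ by (2). Therefore $\ell=O(J^4\Psi/\tau)$.

Finally, $6/\tau\le2\sqrt n$ and $\ln(1/q)\ge\ln(1+\sqrt{1-\rho})$, which gives the bound on $J$. ∎

## Appendix B: Proof of Theorem 1

**Accuracy.** We may regard all $g_i(x_t)$ as drawn when $x_t$ is formed. Let $e_t$ be the error of the call to Agg at step $t$. Put $W=\sum_{t<I}\mathbb E\|v_t\|^2$ and $\bar\sigma^2=\sigma^2/S$.

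Say that $t\ge1$ has *level* $j$ if $t-t'=2^j$. For such $t$, Lemma 1 and smoothness give

$$\mathbb E\|e_t\|^2\le\tau_j^2\big(2L^2\mathbb E\|x_t-x_{t'}\|^2+8\bar\sigma^2\big)\le\tau_j^2\Big(2^{j-1}\sum_{t'\le u<t}\mathbb E\|v_u\|^2+8\bar\sigma^2\Big).$$

Assumption 1 implies $\|\nabla f_i(0)\|^2\le2L(f_i(0)-\underline f)$. Hence $\mathbb E\|e_0\|^2\le\tau_*^2(2L\Delta+\bar\sigma^2)$.

Unrolling the recursion along $t,t',(t')',\dots,0$ gives

$$v_t-\frac1N\sum_ig_i(x_t)=e_0+\sum_je_{t,j}.$$

Here $e_{t,j}$ is the error at the unique level-$j$ index of this sequence, or zero if there is none. A level-$j$ index occurs in at most $2^j$ such sequences, and the intervals $[t',t)$ of one level are disjoint. Therefore

$$\sum_{t<I}\mathbb E\|e_{t,j}\|^2\le(2^j\tau_j)^2\,(W/2+8I\bar\sigma^2).$$

Since $\sum_j2^j\tau_j\le1/2$, Minkowski's inequality gives $\sum_t\mathbb E\|\sum_je_{t,j}\|^2\le W/8+2I\bar\sigma^2$. Adding $e_0$ and the averaged gradient noise, at the cost of a factor three, yields

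$$\sum_{t<I}\mathbb E\|v_t-\nabla f(x_t)\|^2\le\tfrac38W+6I\tau_*^2L\Delta+12I\bar\sigma^2.\tag{7}$$

Define $x_I$ by the same update as the other iterates. Smoothness gives

$$4L\big(f(x_{t+1})-f(x_t)\big)\le-\|\nabla f(x_t)\|^2-\tfrac12\|v_t\|^2+\|v_t-\nabla f(x_t)\|^2.$$

Summing over $t<I$ and using (7),

$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{4L\Delta}I+6\tau_*^2L\Delta+12\bar\sigma^2\le\epsilon^2+12\bar\sigma^2.$$

**Rounds.** The total is at most $\ell(\tau_*)+I\sum_j2^{-j}\ell(\tau_j)$. The first term is within the stated bound in either case of the estimator.

Let $j_0$ be the first level with $n\tau_{j_0}^2<14$. Then $j_0\le H$, and $2^{-j}\le16H\tau_j$ for $j\le j_0$. By Lemma 1, the levels $j<j_0$ contribute $O(H^2\Psi\log^4n/(1-\rho)^2)$ to the sum.

For the other levels, $\ln(1/\tau_j)=O(H+j)$ and $2^{-j_0}=O(H/\sqrt n)$. They contribute $O(H^2\sqrt n/(1-\rho))$. Since $\Psi\ge\sqrt n$, the theorem follows. ∎

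## Appendix C: Proof of Theorem 2

### A. Preliminary

By enlarging $C$, we may assume that $k$ exceeds any required absolute constant.

Divide the clients into $n$ groups of size $m$. Clients in a group share one cost, and exactly one group is active per round. From now on $i\in[n]$ indexes groups. Assign each group a *class* $j(i)\in[k]$, so that every class contains between $3n/(4k)$ and $5n/(4k)$ groups.

The instance has $M$ stages and a signal level $\delta\in(0,1]$. Stage $t$ has hidden signs $\theta_{tj}\in\{\pm1\}$ for $j\in[k]$, and gives group $i$ a *hint* $z_{ti}\in\{-1,0,1\}$. We call the data *balanced* if

$$b_{tj}\triangleq\frac{k\theta_{tj}}{n\delta}\sum_{i:\,j(i)=j}z_{ti}\in\big[\tfrac12,\tfrac32\big]\quad\text{for all }t,j.$$

For $x\in\mathbb R^{M\times k}$, put

$$a_t=\frac1k\sum_j\theta_{tj}\tanh x_{tj},\qquad h_{ti}=z_{ti}\tanh x_{t,j(i)},\qquad h_t=\frac1n\sum_ih_{ti}=\frac\delta k\sum_jb_{tj}\theta_{tj}\tanh x_{tj}.$$

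Fix smooth nondecreasing functions $\Gamma_0,\Gamma:\mathbb R\to[0,1]$. The function $\Gamma_0$ is $0$ below $1/4$ and $1$ above $1/3$. The function $\Gamma$ is $0$ below $2/5$ and $1$ above $1/2$. Define

$$\gamma_0=1,\qquad \gamma_t=\Gamma(a_t),\qquad B_t=\sum_{u\ge t}\Gamma_0(a_u)^2,\qquad \chi_t=\gamma_{t-1}\big(1-\Gamma(B_t)\big),$$

$$F=-\sum_{t=1}^M\gamma_{t-1}(2\delta+h_t)+\frac\delta{20k}\|x\|^2,\qquad F_i=F-\sum_{t=1}^M\chi_t(h_{ti}-h_t).\tag{8}$$

Then $\frac1n\sum_iF_i=F$.

### B. Overview of the proof

Lemma 2 shows that a stationary point must correlate with the last hidden sign vector. It also shows that, until a query correlates with stage $t$ or a later one, group $i$ reveals only its own hint about those stages. Lemma 3 couples hints with sampling intensities so that a short observation window says little about the signs. We assign one such window to each stage, and then optimize the product of the number of stages and the window length.

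### C. Technical lemmas and their proofs

**Lemma 2.** *For balanced data and an absolute constant $C_1\ge1$:*

*(i) Each $F_i$ is $C_1$-smooth, $F_i\ge-4\delta M-2$, and $F(0)\le0$.*

*(ii) If $a_M(x)<1/2$, then $\|\nabla F(x)\|\ge\delta/(27\sqrt k)$.*

*For arbitrary data:*

*(iii) There is a function $F_i^{[t]}$, determined by $z_{ti}$ and the data of stages before $t$, that equals $F_i$ on the open set $\{x:a_u(x)<1/4\text{ for all }u\ge t\}$.*

**Proof.** (i) On the support of $\chi_t$ we have $B_t\le1/2$. On the support of $\chi_u$ with $u>t$ we have $a_{u-1}\ge2/5$, and hence $B_t\ge1$. So the supports are disjoint, and $|F_i-F|\le2$. The bounds on the values follow from $|h_t|\le3\delta/2$ and $F(0)=-2\delta$.

The functions $a_t,h_{ti},h_t$ depend only on row $t$ of $x$. Their values, gradients and Hessians are bounded by absolute constants. Each term of the sum defining $F$ involves at most two adjacent rows, so separating even and odd $t$ bounds $\|\nabla^2F\|$.

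The Hessian of $B_t$ is block diagonal and bounded. Also $\|\nabla B_t\|^2=O(B_t)$, which is $O(1)$ on the support of $\chi_t$. Thus each $\chi_t(h_{ti}-h_t)$ has a bounded Hessian, and disjointness of the supports bounds the Hessian of their sum.

(ii) Let $t$ be the first index with $a_t<1/2$, so that $\gamma_{t-1}=1$. Put $y_j=\theta_{tj}x_{tj}$. If $t<M$, the term of $F$ with index $t+1$ is nonincreasing in $y_j$, because $\Gamma'\ge0$ and $2\delta+h_{t+1}\ge0$. Hence

$$-\frac k\delta\,\theta_{tj}\frac{\partial F}{\partial x_{tj}}\ge\frac12\operatorname{sech}^2y_j-\frac{y_j}{10}.$$

The right side is at least $1/10$ whenever $y_j\le1$. This is immediate for $y_j\le-1$, and follows from $\operatorname{sech}^21>2/5$ for $|y_j|\le1$.

Let $\phi$ be the fraction of indices with $y_j\le1$. Since $\tanh1>3/4$, we have $1/2>a_t\ge\frac34(1-\phi)-\phi$, so $\phi>1/7$. Therefore $\|\nabla F\|\ge\frac\delta{10k}\sqrt{k/7}\ge\delta/(27\sqrt k)$.

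(iii) Define $F_i^{[t]}$ by replacing $a_u$ with $0$ in (8) for all $u\ge t$. This changes nothing on the stated set. All terms with index above $t$ vanish, and $\chi_t$ becomes $\gamma_{t-1}$. The two terms with index $t$ then sum to $-\gamma_{t-1}(2\delta+h_{ti})$, and the remaining terms use only earlier data. ∎

**Lemma 3.** *Let $J\ge0$, $0<\rho'<1$, $0<\delta\le1/(4T_J(1/\rho'))$ and $0<s\le1/9$. For $\theta=\pm1$, there is a law of $(\Lambda,z)\in[1-\rho',1+\rho']\times\{-1,0,1\}$ with $\mathbb E\Lambda=1$ and $\mathbb Ez=\theta\delta$, such that the following holds. Given $(\Lambda,z)$, draw $c\sim\mathrm{Poisson}(s\Lambda)$, and let $\mathbb P_\theta$ be the law of $(c,\,z\mathbf 1\{c\ge1\})$. Then*

$$\mathrm{KL}(\mathbb P_+\,\|\,\mathbb P_-)\le64\,\delta^2(9s)^{J+1}.$$

**Proof.** Take the nodes $\lambda_l=1+\rho'\cos(l\pi/J)$ for $0\le l\le J$. If $J=0$, take $\lambda_0=1$. Let $\omega_l$ be the Lagrange weights for extrapolation to zero, so that $\sum_l\omega_lg(\lambda_l)=g(0)$ whenever $\deg g\le J$. Their signs alternate. Taking $g=1$ and $g(\lambda)=T_J((\lambda-1)/\rho')$ gives

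$$\sum_l\omega_l=1,\qquad \sum_l|\omega_l|=T_J(1/\rho').$$

Choose $(\Lambda,z)$ from the following mixture:

- $(\lambda_l,\ \theta\operatorname{sign}\omega_l)$ with probability $\delta|\omega_l|$, for each $l$;
- $(2-\lambda_l,\ 0)$ with probability $\delta|\omega_l|$, for each $l$;
- $\Lambda=1$ and a uniform sign $z$ with the remaining probability, which is at least $1/2$.

The two means are as claimed.

Write $\pi_c(\lambda)=e^{-s\lambda}(s\lambda)^c/c!$ and $d_c=\sum_l\omega_l\pi_c(\lambda_l)$. Observations whose second coordinate is zero have the same probability under both laws. For $c\ge1$ and $z=\pm1$,

$$\mathbb P_+(c,z)-\mathbb P_-(c,z)=z\delta d_c,\qquad \mathbb P_-(c,z)\ge\pi_c(1)/4.$$

Bounding KL by the $\chi^2$ divergence gives

$$\mathrm{KL}\le8\delta^2\sum_{c\ge1}d_c^2/\pi_c(1).\tag{9}$$

For $c\ge1$ we have $\pi_c(0)=0$, so $d_c$ is an interpolation error at zero. The nodes average to one, so $\prod_l\lambda_l\le1$. The Lagrange remainder formula gives $|d_c|\le\max_{[0,2]}|\pi_c^{(J+1)}|/(J+1)!$.

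The coefficient of $\lambda^u$ in $\pi_c$ is zero for $u<c$, and at most $s^u/c!$ in absolute value otherwise. Also $\binom u{J+1}2^{u-J-1}\le3^u$. With $u_0=\max\{c,J+1\}$, we obtain

$$|d_c|\le\frac1{c!}\sum_{u\ge u_0}(3s)^u\le\frac{2(3s)^{u_0}}{c!},\qquad \frac{d_c^2}{\pi_c(1)}\le\frac{4e^s}{c!}(9s)^{J+1}.$$

Substituting in (9) and using $4e^{1/9}(e-1)<8$ proves the lemma. ∎

### D. Main proof of Theorem 2

**Step 1: parameters.** Consider the following choices of $(J,\delta)$:

- (A) $J=0$ and $\delta=k/\sqrt n$;
- (B) $1\le J\le k$ and $\delta=q^J/8$, allowed only if $\delta\ge k/\sqrt n$.

In each case put $s=\frac19(n\delta^2)^{-1/(J+1)}$. Since $n\ge k^6$,

$$n\delta^2\ge k^2,\qquad \delta\le q^J/8,\qquad s\le1/9,\qquad sn\ge\sqrt n/9.\tag{10}$$

Choice (A) has $\delta sn=\sqrt n/(9k)$, and choice (B) has $\delta sn\ge\psi_J/72$. If some $J\le k$ is not allowed in (B), then $\psi_J\le8k\sqrt n$ by (2). For $J>k$, we have $\psi_J\le\max\{1,nq^{k-1}\}\le\max\{1,e\psi_k\}$, because $k\ge\ln n$. We can therefore fix a choice with

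$$\delta sn\ge\Psi(n,\rho)/(200k^2).\tag{11}$$

Let $\zeta=\sqrt{k/n}\le k^{-5/2}$ and $\rho'=(1-2\zeta)\rho$. We have $(1-2\zeta)^{-1}\le\cosh\sqrt{8\zeta}$, and $\cosh a\cosh b\le\cosh(a+b)$ for $a,b\ge0$. Thus

$$T_J(1/\rho')\le q^{-J}e^{J\sqrt{8\zeta}}\le2q^{-J},$$

and Lemma 3 applies.

Set $C_2=54^2C_1$ and

$$M=\Big\lfloor\frac{\delta K}{8C_2k}\Big\rfloor,\qquad \ell=\Big\lceil\frac{sn}4\Big\rceil,\qquad \beta=\frac{54C_1\sqrt k\,\epsilon}{L\delta},\qquad f_i(x)=\frac{L\beta^2}{C_1}F_i(x/\beta).$$

Since $K\delta^2\ge k^2$, we have $1\le M\le K$ and $M\ge\delta K/(16C_2k)$. By (11), $M\ell\ge K\Psi/(Ck^3)$ for large $C$. It suffices to defeat algorithms that use $M\ell$ rounds.

For balanced data, Lemma 2(i) shows that each $f_i$ is $L$-smooth, and that the gap in Assumption 1 is at most

$$\frac{C_2k\Delta}{K\delta^2}(4\delta M+2)\le\frac\Delta2+\frac{2C_2\Delta}k\le\Delta.$$

By Lemma 2(ii), $a_M(x/\beta)<1/2$ implies $\|\nabla f(x)\|\ge2\epsilon$. The scaling does not depend on the data, so we work with the $F_i$ below.

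**Step 2: the random instance.** Independently for each stage $t$, draw independent uniform signs $\theta_{tj}$. Given these, draw $(\Lambda_{ti},z_{ti},c_{ti})$ independently over $i$ as in Lemma 3, with $\theta=\theta_{t,j(i)}$.

Form a list containing $c_{ti}$ copies of each group $i$, in uniformly random order. If it has fewer than $\ell$ entries, extend it by independent draws with probabilities proportional to $\Lambda_{ti}$. Its first $\ell$ entries are the active groups in *epoch* $t$, the $t$-th block of $\ell$ rounds. After epoch $M$, sample groups uniformly.

Independent Poisson counts are multinomial given their sum. Hence, conditionally on all $(\theta,\Lambda,z)$, the rounds are independent. In epoch $t$, group $i$ has probability $\Lambda_{ti}/(n\bar\Lambda_t)$, where $\bar\Lambda_t=\frac1n\sum_i\Lambda_{ti}$.

Let $O_t=(c_{ti},z_{ti}\mathbf 1\{c_{ti}\ge1\})_{i\in[n]}$ and $\mu_{tj}=\mathbb E[\theta_{tj}\mid O_t]$. Different classes are independent. So the $\mu_{tj}$ are independent over $j$, and the $\theta_{tj}$ are independent given $O_t$.

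For each stage, we exclude four events.

1. *Some $b_{tj}$ lies outside $[1/2,3/2]$.* We have $\mathbb Eb_{tj}\in[3/4,5/4]$. Hoeffding's inequality bounds the probability by $2ke^{-n\delta^2/(40k)}\le2ke^{-k/40}$.

2. *$|\bar\Lambda_t-1|>\rho\zeta$.* This has probability at most $2e^{-k/2}$. Outside this event,
$$\Big|\frac{\Lambda_{ti}}{\bar\Lambda_t}-1\Big|\le\frac{\rho'+\rho\zeta}{1-\zeta}=\rho,$$
as Assumption 3 requires.

3. *Event 2 does not occur, but $\sum_ic_{ti}<\ell$.* Given the intensities, the sum is Poisson with mean at least $sn/2$. The probability is at most $e^{-sn/16}\le e^{-k}$, by (10).

4. *$\frac1k\sum_j|\mu_{tj}|>1/8$.* By Lemma 3, the KL divergence between the two laws of one class's observations is at most $\frac{5n}{4k}\cdot64\delta^2(9s)^{J+1}=80/k$. Their total variation distance equals $\mathbb E|\mu_{tj}|$. Pinsker's inequality gives $\mathbb E|\mu_{tj}|\le\sqrt{40/k}\le1/16$. Hoeffding's inequality then bounds the probability by $e^{-k/128}$.

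**Step 3: a virtual run.** Run the algorithm with the same seed and lists, but answer queries in epoch $t$ with $F_i^{[t]}$. If an epoch's list needed extension, stop at the start of that epoch and output $0$.

Fix $t$. Condition on the seed, all variables of earlier stages, $O_t$, and the order of the unextended list $t$. By Lemma 2(iii), this determines every virtual query in epochs $1,\dots,t$. For $t=M$ it also determines the output. Under this conditioning, the $\theta_{tj}$ are still independent with means $\mu_{tj}$.

Outside event 4, each such point $x$ therefore has conditional mean $\mathbb E\,a_t(x)\le1/8$. By Hoeffding's inequality, the conditional probability that $a_t(x)\ge1/4$ is at most $e^{-k/128}$.

There are at most $M(mQ\ell M+1)\le2NQK^2$ pairs of a stage and a point to consider. For large $C$, a union bound gives an event $\mathcal G$ of probability at least $1/2$ on which:

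- none of events 1–4 occurs at any stage;
- every virtual query in epoch $t$ has $a_u<1/4$ for all $u\ge t$;
- the virtual output has $a_M<1/4$.

**Step 4: the real run.** On $\mathcal G$, Lemma 2(iii) and induction over the queries show that the real and virtual runs coincide. By Step 1, the output then satisfies $\|\nabla f(\hat x)\|\ge2\epsilon$.

By averaging, some fixed value of $(\theta,\Lambda,z)$ has $\Pr(\mathcal G\mid\theta,\Lambda,z)\ge1/2$. Events 1 and 2 depend only on this value, so they do not occur for it. It therefore defines costs and a sampling scheme that satisfy Assumptions 1–3. ∎

## Appendix D: Proof of Corollary 1

The claim on $R^\star$ follows from Theorems 1 and 2. The additive term in Theorem 1 is absorbed because $K\ge n$.

(a) We have $\psi_1=\sqrt n$. For $J\ge2$, (2) shows that $\psi_J\le\sqrt n$ exactly when $nq^{2J}\le1$. The case $J=2$ is the most restrictive.

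(b) Since $\rho/2\le q\le\rho$, the exponent is $\max_J\frac J{J+1}(1-(J-1)\alpha)$. The expression with index $J+1$ is at least the one with index $J$ exactly when $\alpha\le1/(J(J+3))$. At equality, both are $(J+1)/(J+3)$.

(c) With $\eta=\ln(1/q)$ and $u=J+1$,

$$\ln\psi_J=\ln n+3\eta-u\eta-\frac{\ln n+2\eta}u.$$

The upper bound follows from $u\eta+(\ln n)/u\ge2\sqrt{\eta\ln n}$. The lower bound follows by taking $u=\lceil\sqrt{(\ln n)/\eta}\,\rceil+1$. At $\rho=1-1/\ln^2n$, the identity $\cosh\eta=1/\rho$ gives $\eta=O(1/\ln n)$. Since $\Psi\le n$ always holds, $\Psi=\Theta(n)$. ∎

## Appendix E: Proof of Theorem 3

**Upper bound.** Given the past, the summands of $Y_r$ in Appendix A are now independent and centered. So (6) holds with $V/N^2$ in place of $V/(nN)$.

Use the polynomial weights whenever $N\tau^2\ge14$, with $\kappa=(N\tau^2/14)^{1/J}$ and the same formulas for $\ell$ and $w$. The error bound of Lemma 1 is unchanged. The window-length calculation gives $N\tau/\kappa\le84\Psi(N,\rho)$, and hence

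$$\ell(\tau)=O\big(J^4(1+\Psi(N,\rho)/m)/\tau\big),\qquad J=O(\log N/\sqrt{1-\rho}).$$

Run Algorithm 1 with $H=\lceil\log_2N\rceil$. In Appendix B we now have $2^{-j_0}=O(H/\sqrt N)$, so the levels $j\ge j_0$ contribute $O(H^2\sqrt N/(m(1-\rho)))$. The stated bound follows.

**Lower bound.** Use the costs and the variables $(\theta,\Lambda,z,c)$ of Appendix C with $N$ groups of size one. Inequality (11) becomes $\delta sN\ge\Psi(N,\rho)/(200k^2)$. Only the construction of the active sets changes.

Let $\nu=-\ln(1-1/n)\in[1/n,2/n]$. The hypothesis on $m$ gives $sN\ge2m$, so $s\ge\nu$. Take $\ell=\lfloor s/\nu\rfloor$, which satisfies $sN/(4m)\le\ell\le N$.

Give client $i$ exactly $c_{ti}$ independent uniform arrival times in $[0,s]$. Conditionally on $(\theta,\Lambda,z)$, these form independent Poisson processes with rates $\Lambda_{ti}$. Make the client active in round $r\le\ell$ of epoch $t$ if it has an arrival in $((r-1)\nu,r\nu]$.

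These events are independent over clients and rounds. Their probabilities are $1-e^{-\nu\Lambda_{ti}}$, which lie between $1/n$ and $\Lambda_{ti}/n$ by monotonicity and concavity. The scheme is therefore admissible.

Given $O_t$, the arrival times are independent of $\theta_t$. Steps 3 and 4 apply with these times in place of the list order. Events 2 and 3 are no longer needed, and the union bound has at most $2N^2QK^2$ pairs. The algorithm thus fails with probability at least $1/2$ after $M\ell\ge K\Psi(N,\rho)/(Cmk^3)$ rounds. ∎
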